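\documentclass[a4paper,10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\zb}{\bar z}
\newcommand{\dd}{\partial_{\bar z_1}\partial_{z_2}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\tH}{\tilde H}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}

\begin{document}
\title{Eigenvector correlations hidden from the quaternionic Green's function: Gaussian-divisible ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

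\begin{abstract}
Nowak and Tarnowski proposed that the two-point eigenvector correlation function $O_2$ of a large unitarily invariant non-Hermitian matrix $X$ is fixed by its one-point quaternionic Green's function. We find how far this holds in the bulk of Gaussian-divisible ensembles, which are sums of a bounded matrix and a complex Ginibre matrix. The whole singular part of the large $N$ function $O_2$ at coinciding points is fixed. We express it through the one-point eigenvector function and Calabi's diastasis of the spectral density. The regular part is not fixed. Near the Ginibre ensemble, any finite family of independent linear functionals of $O_2$, supported inside the unit disc, can be shifted by any sufficiently small amounts, while the joint law of the singular values of $z-X$ stays the same for each $z$ and each $N$. With a weak Ginibre component the discrepancy is unbounded: we construct two ensembles with the same limiting Green's function such that the smoothed mean overlap between two given disjoint discs is arbitrarily small in one and arbitrarily large in the other.
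\end{abstract}

\section{Introduction}

The eigenvectors of a non-normal matrix are not orthogonal, and their overlaps control transient growth and the sensitivity of the spectrum. If an $N\times N$ matrix $X$ has simple eigenvalues $\lambda_i$ with spectral projectors $P_i$, the overlaps are $O_{ij}=\Tr P_iP_j^\dagger$. Chalker and Mehlig \cite{CM} introduced the correlation function
\[
O_2^N(z_1,z_2)=\Big\langle\frac1N\sum_{i\ne j}O_{ij}\,\delta^{(2)}(z_1-\lambda_i)\,\delta^{(2)}(z_2-\lambda_j)\Big\rangle .
\]
For the complex Ginibre ensemble they found the limit $O_2=-(1-z_1\zb_2)/(\pi^2|z_{12}|^4)$, where $z_{12}=z_1-z_2$. This case is now understood rigorously \cite{BD,ATTZ}. For matrices with independent entries, the decay of the overlaps \cite{CEX} and the universality of the diagonal overlaps \cite{Osman} have been proved. A replica treatment of microscopic universality appeared in \cite{CXR}.

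One-point quantities are much easier to compute. They are collected in the quaternionic Green's function
\begin{equation}\label{G}
G(z,w)=\lim_{N\to\infty}\av{\tr\mat{z-X}{iw}{iw}{\zb-X^\dagger}^{-1}},\qquad w>0,
\end{equation}
where the normalized trace $\tr$ is applied to each block. Knowing $G$ is the same as knowing the limiting singular value distribution of $z-X$ for every $z$. At $w\to0$ it gives the spectral density and the one-point eigenvector function of \cite{JNNPZ},
\begin{equation}\label{rhoO}
\rho=\frac1\pi\partial_{\zb}G_{11},\qquad O_1=-\frac1\pi G_{12}G_{21}.
\end{equation}
We take \eqref{rhoO} as the definition of $\rho$ and $O_1$.

Nowak and Tarnowski \cite{NT} derived a Bethe--Salpeter equation for $O_2$ in unitarily invariant ensembles, with a kernel built from planar cumulants. For biunitarily invariant ensembles they obtained $O_2$ from $\rho$ alone. They stated that in general the kernel can be read off the quaternionic $R$-transform, so that $G$ determines $O_2$. This would be an eigenvector counterpart of Ambj{\o}rn--Jurkiewicz--Makeenko universality \cite{AJM}. They also conjectured that the leading bulk singularity of $O_2$ is always $-O_1/(\pi^2\rho|z_{12}|^4)$. Recently Bousseyroux \cite{Bou} rederived the two-point equation by replicas, using a rank-two spherical transform as its input.

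It is noted in \cite{NT} that the $R$-transform does not determine every cumulant. This does not decide whether it determines $O_2$, and for individual matrices no overlap is lost. Indeed, the singular values of $z-X$ give
\[
\Tr(z-X)^{-1}(\zb-X^\dagger)^{-1}=\sum_{i,j}\frac{O_{ij}}{(z-\lambda_i)(\zb-\bar\lambda_j)},
\]
and hence every $O_{ij}$. This is essentially an observation of Greenbaum and Trefethen \cite{GT}. Thus matrices with simple spectrum and super-identical pseudospectra, in the sense of \cite{FBR}, have the same overlaps.

In this paper we show that after averaging $G$ determines the singular part of $O_2$, and that this statement cannot be improved. We work with \emph{Gaussian-divisible ensembles}
\begin{equation}\label{ens}
X=UA_NU^\dagger+\sqrt t\,Z,\qquad t>0,
\end{equation}
where $U$ is Haar unitary, $Z$ is complex Ginibre, and $A_N$ is bounded with a limiting $*$-distribution. The matrix $A_N$ need not be normal. The precise assumptions and the definition of the bulk are in Section~\ref{s:one}. For these ensembles $O_2^N$ converges, as a distribution on pairs of distinct bulk points, to the planar expression, which we denote by $O_2$ (Proposition~\ref{p:limit}). All statements below concern this limit.

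Section~\ref{s:two} treats the part of $O_2$ that is determined. We write a real-analytic function as $f(z,\zb)$, so that $f(z_1,\zb_2)$ makes sense for nearby points. If $\phi$ is a local solution of $\partial_z\partial_{\zb}\phi=\pi\rho$, Calabi's diastasis \cite{Calabi} is
\[
\cD(z_1,z_2)=\phi(z_1,\zb_1)+\phi(z_2,\zb_2)-\phi(z_1,\zb_2)-\phi(z_2,\zb_1).
\]
It depends only on $\rho$.

\begin{theorem}\label{t:sing}
Let $z_0$ be a bulk point of a Gaussian-divisible ensemble. Then $\rho$ and $O_1$ are positive and real-analytic near $z_0$, and
\begin{equation}\label{sing}
O_2(z_1,z_2)-\frac{O_1(z_1,\zb_2)}{\pi}\,\dd\frac1{\cD(z_1,z_2)}
\end{equation}
extends to a real-analytic function near $(z_0,z_0)$.
\end{theorem}

Since $\cD=|z_{12}|^2\cD_0$ with $\cD_0$ analytic and equal to $\pi\rho$ on the diagonal, this proves the conjectured leading singularity for the ensembles \eqref{ens}. It also gives every subleading singular term. In particular, if two such ensembles have the same $G$, the difference of their functions $O_2$ is real-analytic across the diagonal.

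Section~\ref{s:ex} shows that this difference can be arbitrarily large. By a \emph{block ensemble} we mean \eqref{ens} with $A_N$ made of independent, identically distributed diagonal blocks of fixed size.

\begin{theorem}\label{t:large}
Let $D_1,D_2$ be disjoint closed discs and let $M>0$. There are two compactly supported laws $\mu^\pm$ on $2\times2$ matrices with the following properties. For every $t>0$ the two block ensembles have the same $G(z,w)$ for all $z$ and $w$, and their bulk contains $D_1\cup D_2$. As $t\to0$,
\[
O_2^-\longrightarrow0,\qquad O_2^+\longrightarrow-\frac{M}{|z_{12}|^4}
\]
in the sense of distributions on the interior of $D_1\times D_2$.
\end{theorem}

Section~\ref{s:free} shows that no linear measurement of the regular part, supported inside the unit disc, is determined, even close to the Ginibre ensemble. Call a function $\psi$ \emph{Hermitian} if $\psi(z_2,z_1)=\overline{\psi(z_1,z_2)}$. The function $O_2$ has this symmetry. Let $\cE$ be the real space of smooth Hermitian functions on $\{|z_1|,|z_2|<1\}$, with the $C^\infty$ topology. Continuous functionals on $\cE$ include real and imaginary parts of point values, of derivatives on or off the diagonal, and of integrals over compact sets.

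\begin{theorem}\label{t:free}
Let $\ell_1,\dots,\ell_m$ be linearly independent continuous linear functionals on $\cE$, supported in $\{|z_1|,|z_2|<r\}$ with $r<1$, and let $\epsilon_0>0$. There are $c>0$ and a block ensemble $X$, with $t=1$, $\|A_N\|\le\epsilon_0$ and bulk containing $\{|z|\le r\}$, with the following property. For every $x\in\mathbb R^m$ with $|x|<c$ there is another such ensemble $X'$ for which
\begin{itemize}
\item[(i)] for each $N$ and each $z$, the singular values of $z-X'$ have the same joint law as those of $z-X$;
\item[(ii)] $\ell_i(O_2'-O_2)=x_i$ for $i=1,\dots,m$.
\end{itemize}
\end{theorem}

By (i), the Green's functions of $X$ and $X'$ agree at every finite $N$, so the missing information is not in their $1/N$ corrections either. Section~\ref{s:sum} is a summary. The two appendices prove the convergence of $O_2^N$.

\section{One-point functions}\label{s:one}

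\subsection{The ensembles}

A Ginibre matrix of size $n$ has independent centred complex Gaussian entries of variance $1/n$. In \eqref{ens} the matrices $U,A_N,Z$ are independent and $\|A_N\|\le C$. We assume that there is an element $a$ of a von Neumann algebra with a faithful tracial state $\tau$ such that, for every word $W$ in a matrix and its adjoint and every $\epsilon>0$, the probability of $|\tr W(A_N)-\tau W(a)|>\epsilon$ is exponentially small in $N$. Every bounded deterministic sequence with convergent $*$-moments qualifies. The matrix $U$ only makes the ensemble unitarily invariant, and we omit it from now on.

In a block ensemble $A_N$ has $\lfloor N/d\rfloor$ independent $d\times d$ blocks with a compactly supported law $\mu$, padded with zeros. The assumption holds by Hoeffding's inequality, with $\tau=d^{-1}\int\Tr(\cdot)\,d\mu$.

\subsection{Linearization and subordination}

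For $y=z-a$ and $\eta>0$ put
\[
H=(yy^\dagger+\eta^2)^{-1},\qquad \tH=(y^\dagger y+\eta^2)^{-1},\qquad R=y^\dagger H=\tH y^\dagger .
\]
Then
\begin{equation}\label{cG}
\cG(z,\eta):=\mat{y}{i\eta}{i\eta}{y^\dagger}^{-1}=\mat{R}{-i\eta\tH}{-i\eta H}{R^\dagger}.
\end{equation}

We use two standard results of free probability \cite{MS,BMS}. First, $X$ converges in $*$-moments to $a_t=a+\sqrt t\,\mathsf c$, where $\mathsf c$ is circular and free from $a$. Second, let $Q$ be an $n\times n$ array of $2\times2$ blocks, and put $G_a(Q)=(\mathrm{id}\otimes\tau)(Q-1_n\otimes\diag(a,a^\dagger))^{-1}$. Suppose that $Q$ has positive imaginary part once the two columns of each block are exchanged. Then subordination for operator-valued semicircular elements gives
\begin{equation}\label{sub}
G_{a_t}(Q)=G_a\big(Q-\cS\,G_{a_t}(Q)\big),
\end{equation}
where $\cS$ replaces each $2\times2$ block by $t$ times its off-diagonal part. For $n=1$ this reads
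\begin{equation}\label{sub1}
G(z,w)=\tau\,\cG(z,\eta),\qquad \eta=w+t\eta\,\tau(H).
\end{equation}
The second equation has a unique positive solution $\eta$.

The \emph{bulk} is the open set of $z$ for which $\lim_{\eta\to0}t\,\tau(H)>1$. In the bulk, as $w\to0$, the solution of \eqref{sub1} decreases locally uniformly to the positive root $\eta(z)$ of
\begin{equation}\label{eta}
t\,\tau(H)=1 .
\end{equation}
This root is real-analytic by the implicit function theorem. Write $u=\eta(z)^2$ and $g=\tau(R)$. Differentiating \eqref{eta} gives $\partial_{\zb}u=-\tau(yH^2)/\tau(H^2)$, and therefore
\begin{equation}\label{onept}
O_1=\frac{u}{\pi t^2}>0,\qquad \pi\rho=\partial_{\zb}g=u\,\tau(H\tH)+\frac{|\tau(yH^2)|^2}{\tau(H^2)}>0 .
\end{equation}

\section{Two-point function}\label{s:two}

\subsection{Ladder equation}

By the spectral decomposition, $O_2^N=\pi^{-2}\dd h_N$ off the diagonal, where
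\[
h_N(z_1,z_2)=\av{\tr(z_1-X)^{-1}(\zb_2-X^\dagger)^{-1}} .
\]
The average commutes with the distributional derivatives by the moment bound \eqref{crude} below.

Following \cite{CM,NT}, we first replace the two resolvents by the corresponding blocks of the inverse in \eqref{G}, with $w_1,w_2>0$, and let $N\to\infty$. Call the result $h$. Let $Q_j=\left(\begin{smallmatrix}z_j&iw_j\\ iw_j&\zb_j\end{smallmatrix}\right)$ and let $E_{12}$ be the matrix unit. Apply \eqref{sub} to $Q=\left(\begin{smallmatrix}Q_1&-qE_{12}\\0&Q_2\end{smallmatrix}\right)$ with $q$ small. The upper right block of $G_{a_t}(Q)$ is $qK$, where $K_{12}=h$, and
\[
K=\tau\big[\cG_1(E_{12}+\cS K)\cG_2\big],\qquad \cG_j=\cG(z_j,\eta_j).
\]
Put
\[
b=\tau(R_1R_2^\dagger),\qquad p=\eta_1\eta_2\,\tau(H_1H_2),\qquad \tilde p=\eta_1\eta_2\,\tau(\tH_1\tH_2).
\]
The off-diagonal entries of the equation are $h=(1+th)b-t\tilde pK_{21}$ and $K_{21}=-(1+th)p+t\bar bK_{21}$. Hence
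\begin{equation}\label{h}
h=\frac{b+t(p\tilde p-|b|^2)}{\Lambda},\qquad 1+th=\frac{1-t\bar b}{\Lambda},\qquad \Lambda=|1-tb|^2-t^2p\tilde p,
\end{equation}
provided $\Lambda\neq0$.

We claim that $\Lambda>0$ at $w_1=w_2=0$ for distinct bulk points. Since $R^\dagger R+\eta^2H^2=H$, equation \eqref{eta} gives
\[
1-t\operatorname{Re}b-tp=\tfrac t2\big(\|R_1-R_2\|_2^2+\|\eta_1H_1-\eta_2H_2\|_2^2\big),
\]
and the same holds with $\tilde p$ and $\tH$. As $p,\tilde p>0$, we get $\Lambda\ge0$. Equality forces $\cG_1=\cG_2$, and so $z_1=z_2$. Thus \eqref{h} is continuous down to $w_1=w_2=0$. From now on $h$ denotes its value there.

\begin{proposition}\label{p:limit}
For a Gaussian-divisible ensemble, $h_N\to h$ locally uniformly on pairs of distinct bulk points. Consequently $O_2^N\to O_2:=\pi^{-2}\dd h$ there, in the sense of distributions.
\end{proposition}

The content of this statement is that the limits $N\to\infty$ and $w\to0$ commute. It is proved in Appendix~\ref{a:limit}.

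\subsection{The singular part}\label{s:sing}

We now prove Theorem~\ref{t:sing}. By scaling, take $t=1$. Treat $\zb$ as an independent complex variable $\zeta$, and replace $y^\dagger$ by $\bar y=\zeta-a^\dagger$. Near $(z_0,\zb_0)$ the functions $u$, $g$, $H=(y\bar y+u)^{-1}$, $\tH=(\bar yy+u)^{-1}$ and $R=\bar yH=\tH\bar y$ are holomorphic, and $\tau(H)=\tau(\tH)=1$. The continuations of $b$ and $\bar b$ are
\[
b=\tau(\bar y_1H_1H_2y_2)=\tau(\tH_1\bar y_1y_2\tH_2),\qquad b'=\tau(\tH_2\bar y_2y_1\tH_1).
\]
With $\alpha=\tau(H_1H_2)$ and $\tilde\alpha=\tau(\tH_1\tH_2)$ we have $\Lambda=(1-b)(1-b')-u_1u_2\alpha\tilde\alpha$. We write $\zeta_{12}=\zeta_1-\zeta_2$ and $\Delta=z_{12}\zeta_{12}$, so that $\Delta=|z_{12}|^2$ at physical points.

Using $y_1-y_2=z_{12}$ and cyclicity, we obtain the Ward identities
\begin{align*}
1-b&=u_1\alpha+z_{12}\,\tau(R_1H_2),\\
1-b'&=u_2\tilde\alpha-z_{12}\,\tau(\tH_1R_2),\\
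g_1-g_2&=u_2\,\tau(R_1H_2)-u_1\,\tau(\tH_1R_2)-z_{12}\,\tau(R_1R_2).
\end{align*}
The last one is the trace of $R_1-R_2=\tH_1[\bar y_1(y_2\bar y_2+u_2)-(\bar y_1y_1+u_1)\bar y_2]H_2$.

Consider the complex hyperplane $z_{12}=0$, on which $\zeta_1$ and $\zeta_2$ remain independent. There the second expression for $b$ gives $1-b=u_1\tilde\alpha$, so $\alpha=\tilde\alpha$. The Ward identities then give
\begin{equation}\label{hyp}
\Lambda=0,\qquad \frac{\Lambda}{z_{12}}=\alpha(g_1-g_2),\qquad 1-b'=u_2\alpha\qquad\text{on }z_{12}=0 .
\end{equation}

The continuation of a Hermitian function satisfies $\psi(z_1,\zeta_1,z_2,\zeta_2)=\overline{\psi(\bar\zeta_2,\zb_2,\bar\zeta_1,\zb_1)}$. This symmetry exchanges the hyperplanes $z_{12}=0$ and $\zeta_{12}=0$. Since $\Lambda$ is Hermitian, it vanishes on both, and $\Lambda=\Delta\Lambda_0$ with $\Lambda_0$ holomorphic. By \eqref{hyp} and \eqref{onept}, $\Lambda_0=\alpha\pi\rho\ne0$ at the base point. Therefore
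\[
\cN:=\Delta(1+h)=\frac{1-b'}{\Lambda_0}
\]
is holomorphic. The two-point quantity $\alpha$ cancels in \eqref{hyp}, leaving
\begin{equation}\label{res}
(g_1-g_2)\,\cN=u_2\,\zeta_{12}\qquad\text{on }z_{12}=0 .
\end{equation}

The diastasis also vanishes on both hyperplanes, so $\cD=\Delta\cD_0$. On $z_{12}=0$ we have $\zeta_{12}\cD_0=\partial_{z_1}\cD=g_1-g_2$, and in particular $\cD_0=\pi\rho$ at the base point. By \eqref{res}, the holomorphic function $\cN-u(z_1,\zeta_2)/\cD_0$ vanishes on $z_{12}=0$. It is Hermitian, so it also vanishes on $\zeta_{12}=0$, and it is divisible by $\Delta$. Since $u=\pi O_1$, this says that
\[
h-\frac{\pi O_1(z_1,\zb_2)}{\cD(z_1,z_2)}
\]
is real-analytic. The factor $O_1(z_1,\zb_2)$ commutes with $\dd$, and Theorem~\ref{t:sing} follows. \qed

For the Ginibre ensemble, $\cD=|z_{12}|^2$ and $\pi O_1(z_1,\zb_2)=1-z_1\zb_2$. The singular part is then the whole Chalker--Mehlig formula.

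\section{Example: mixtures of $2\times2$ blocks}\label{s:ex}

We prove Theorem~\ref{t:large}. Fix $\kappa>0$ and consider the blocks
\[
a=\mat{\lambda_1}{\sqrt\kappa\,\lambda_{12}}{0}{\lambda_2},\qquad \lambda_{12}=\lambda_1-\lambda_2 .
\]
Their spectral projectors do not depend on the eigenvalues, and $O_{12}=-\kappa$.

\subsection{Equality of Green's functions}

For $y=z-a$ we have
\[
P:=\det(yy^\dagger+\eta^2)=(|z-\lambda_1|^2+\eta^2)(|z-\lambda_2|^2+\eta^2)+\kappa\eta^2|\lambda_{12}|^2 .
\]
For fixed $\bar\lambda_1,\bar\lambda_2$, this is affine in each of $\lambda_1,\lambda_2$. Direct differentiation gives
\begin{equation}\label{john}
\lambda_{12}^2\,\partial_{\lambda_1}\partial_{\lambda_2}\ln P=\frac{\kappa(\kappa+1)\,\eta^4|\lambda_{12}|^4}{P^2}.
\end{equation}
The right side is real for all $z$ and $\eta$. This is a hyperbolic form of John's equation for the X-ray transform \cite{John}. Indeed, $P/(\eta^2|\lambda_{12}|^2)=\kappa+\cosh^2\ell$, where $\ell$ is the distance in the upper half-space from $(z,\eta)$ to the geodesic joining $\lambda_1$ to $\lambda_2$.

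For a real, smooth, compactly supported $\theta(\lambda_1,\lambda_2)$ put
\[
\nu=\operatorname{Im}\,\partial_{\lambda_1}\partial_{\lambda_2}(\lambda_{12}^2\theta).
\]
Integration by parts and \eqref{john} give
\begin{equation}\label{inv2}
\int\nu=0,\qquad \int\nu\,\ln P=0\quad\text{for all }z\text{ and all }\eta>0 .
\end{equation}

Take slightly larger disjoint discs $D_j'\supset D_j$. On $D_1'\times D_2'$ the difference $\lambda_{12}$ ranges over a disc that avoids $0$, so $\arg\lambda_{12}$ has a smooth branch. Choose $\theta$ supported in $D_1'\times D_2'$ and equal to $-2|\lambda_{12}|^{-4}\arg\lambda_{12}$ near $D_1\times D_2$. There $\partial_{\lambda_1}\partial_{\lambda_2}(\lambda_{12}^2\theta)=i|\lambda_{12}|^{-4}$, so $\nu=|\lambda_{12}|^{-4}$.

The positive and negative parts $\nu_\pm$ have the same mass $m_0$, which does not depend on $\kappa$. Set $\kappa=2m_0M$, and let $\mu^\pm$ be the law of $a$ when $(\lambda_1,\lambda_2)$ has density $\nu_\pm/m_0$.

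Differentiating \eqref{inv2} in $\eta^2$ and in $z$ shows that $\tau(H)$ and $\tau(R)$ are the same for both laws. By \eqref{sub1}, so are $G$ and the bulk, for every $t$. For $z\in D_j$ we have $\Tr(yy^\dagger)^{-1}\ge|z-\lambda_j|^{-2}$, whose integral against $\nu_+$ is infinite. Hence $D_1\cup D_2$ lies in the bulk.

\subsection{The overlaps}

Let $z_j\in D_j$. The norms of $R_j$, $\eta_jH_j$ and $\eta_j\tH_j$ are at most
\[
\|(z_j-a)^{-1}\|\le C|z_j-\lambda_j|^{-1}.
\]
The densities $\nu_\pm$ are bounded, so $b,p,\tilde p$ are bounded uniformly in $t$ and in $(z_1,z_2)\in D_1\times D_2$. Moreover $\eta_j^2\le t$ by \eqref{eta}. By \eqref{h} and dominated convergence, as $t\to0$ the function $h^\pm$ converges boundedly to
\[
\frac1{2m_0}\int\nu_\pm\sum_{i,j=1}^2\frac{O_{ij}}{(z_1-\lambda_i)(\zb_2-\bar\lambda_j)} .
\]
Apply $\pi^{-2}\dd$ in the interior of $D_1\times D_2$. Only the term $i=1$, $j=2$ survives, and it gives $-\kappa\nu_\pm/(2m_0)=-M\nu_\pm$. On this set $\nu_-=0$ and $\nu_+=|z_{12}|^{-4}$, which proves Theorem~\ref{t:large}. \qed

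\section{Freedom of the regular part}\label{s:free}

We prove Theorem~\ref{t:free}, with $t=1$ throughout. We first compute the linear response of $h$ to perturbations that leave singular values unchanged. We then construct enough such perturbations for the responses of $O_2$ to be dense in $\cE$.

\subsection{Linear response}\label{s:resp}

Call a real, smooth, compactly supported function $\nu$ on $d\times d$ matrices \emph{invisible} if, for every $z$, the image of $\nu(a)\,da$ under the map from $a$ to the singular values of $z-a$ is zero. In particular $\int\nu=0$. Let $\nu_1,\dots,\nu_m$ be invisible and supported in the ball $\|a\|\le\epsilon_0$, and let $\mu_*$ be the uniform probability measure on that ball. Put
\begin{equation}\label{family}
\mu_{\epsilon,s}=(1-\epsilon)\delta_0+\epsilon\mu_*+\sum_ls_l\nu_l .
\end{equation}
For $0<\epsilon<1$ and $s$ small enough, this is a probability measure. The joint law of the singular values of $z-A_N$ does not depend on $s$. Because $Z$ is biunitarily invariant, neither does that of $z-A_N-Z$. This is property (i).

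Let $(z_j,\zeta_j)$ range over a small complex neighbourhood of $\{(z,\zb):|z|\le r\}$, and let $(\epsilon,s)$ be near $0$. Equation \eqref{eta} has a holomorphic solution $u$ close to $1-z\zeta$. In particular the bulk contains $\{|z|\le r\}$. By invisibility and analytic continuation, $u$ and $g$ do not depend on $s$.

The factorization $\Lambda=\Delta\Lambda_0$ and \eqref{hyp} used only \eqref{eta} and the cyclicity and reality of $\tau$, so they hold for the signed measures \eqref{family}. At $(\epsilon,s)=0$ we have $\Lambda_0\equiv1$. Hence $\cN$ is analytic jointly in all variables, including $\epsilon$ and $s$. By \eqref{res} and the Hermitian symmetry, its restrictions to the two hyperplanes do not depend on $s$. It follows that
\begin{equation}\label{joint}
h_{\epsilon,s}-h_{\epsilon,0}=(\cN_{\epsilon,s}-\cN_{\epsilon,0})/\Delta
\end{equation}
is jointly analytic, also across the diagonal.

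We differentiate at the Ginibre point $(\epsilon,s)=0$. There $u_j=\eta_j^2=1-|z_j|^2$ and $p=\tilde p=\eta_1\eta_2$, and
\[
1-\bar b=\beta:=1-z_1\zb_2,\qquad \beta\bar\beta-u_1u_2=\Delta,\qquad \beta+\bar\beta-u_1-u_2=\Delta .
\]
Varying \eqref{h} gives $\Delta^2\,\delta h=\beta^2\,\delta b+u_1u_2\,\delta\bar b+\beta\eta_1\eta_2(\delta p+\delta\tilde p)$. Therefore
\begin{equation}\label{resp}
\partial_{s_l}h=\frac1d\int\cR(a)\,\nu_l(a)\,da,
\end{equation}
where
\[
\Delta^2\cR(a)=\Tr\big[\beta^2R_1R_2^\dagger+u_1u_2R_1^\dagger R_2+\beta u_1u_2(H_1H_2+\tH_1\tH_2)\big].
\]
For each $a$, the function $\cR$ is Hermitian in $(z_1,z_2)$. By \eqref{cG}, it can also be written as
\[
\cR(a)=\Tr\,\cG_1E\,\cG_2E^T,\qquad E=\frac1\Delta\mat0\beta{-\eta_1\eta_2}0 .
\]

\subsection{Invisible perturbations from cyclic words}

Write $a^{(1)}=a$ and $a^{(2)}=a^\dagger$, and regard their entries as independent variables in the Wirtinger sense. For a word $W=a^{(\gamma_1)}\cdots a^{(\gamma_n)}$ with $2\le n\le d$, define
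\[
L_Wf=\frac{\partial^nf}{\partial a^{(\gamma_1)}_{12}\,\partial a^{(\gamma_2)}_{23}\cdots\partial a^{(\gamma_n)}_{n1}}\bigg|_{a=0}.
\]
For a word $V$, the number $L_W\Tr V$ counts the rotations of $W$ that equal $V$. A cycle cannot be split into two closed walks, so $L_W$ annihilates products of two or more traces of non-empty words. Thus on polynomials in traces it obeys the Leibniz rule at $a=0$.

Let $Q$ be an invertible $n'\times n'$ array of $2\times2$ blocks, and put $\mathbf a=1_{n'}\otimes\diag(a,a^\dagger)$. Let $\Gamma_{\gamma\gamma'}$ be the $n'\times n'$ matrix formed by the $(\gamma,\gamma')$ entries of the blocks of $Q^{-1}$. Expanding the logarithm gives
\begin{equation}\label{word}
-L_W\ln\det(Q-\mathbf a)=\Tr\,\Gamma_{\gamma_1\gamma_2}\Gamma_{\gamma_2\gamma_3}\cdots\Gamma_{\gamma_n\gamma_1}.
\end{equation}

Encode a word with $2k$ runs, $a^{i_1+1}(a^\dagger)^{i_2+1}\cdots(a^\dagger)^{i_{2k}+1}$, by the monomial $\xi_1^{i_1}\cdots\xi_{2k}^{i_{2k}}$. For this word the right side of \eqref{word} is
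\begin{equation}\label{runs}
\Tr\,\Gamma_{11}^{i_1}\Gamma_{12}\Gamma_{22}^{i_2}\Gamma_{21}\cdots\Gamma_{22}^{i_{2k}}\Gamma_{21}.
\end{equation}
By linearity we obtain an operator $L_\Psi$ for every polynomial $\Psi(\xi_1,\dots,\xi_{2k})$, once $d$ is large enough.

\begin{lemma}\label{l:inv}
Suppose that $\Psi(\xi,\xi',\xi,\xi',\dots,\xi,\xi')\equiv0$. Let $\varrho$ be a smooth, compactly supported probability density on $d\times d$ matrices that depends only on the Frobenius norm. Then the real part of the convolution $L_\Psi*\varrho$ is invisible.
\end{lemma}

\begin{proof}
For $n'=1$ the $\Gamma$'s are scalars. By \eqref{word} and \eqref{runs}, $L_\Psi$ annihilates $\ln\det(yy^\dagger+w^2)$, where $y=z-a$. Expanding at large $w$, we see that it annihilates each $\Tr(yy^\dagger)^n$. By the Leibniz rule it annihilates every polynomial in these traces, that is, every biunitarily invariant polynomial in the entries of $y$ and $y^\dagger$.

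Convolution with $\varrho$ preserves this class of polynomials. Hence $L_\Psi*\varrho$ integrates every symmetric polynomial in the squared singular values of $y$ to zero. It is smooth and compactly supported, so the Weierstrass theorem completes the proof.
\end{proof}

\subsection{Response to a word}

Take $n'=2$ and
\[
Q=\mat{G_1^{-1}}{-qE}{-q'E^T}{G_2^{-1}},\qquad G_j=\mat{\zb_j}{-i\eta_j}{-i\eta_j}{z_j},
\]
so that $G_j$ is $\cG_j$ at $a=0$. The coefficient of $qq'$ in $-\ln\det(Q-\mathbf a)$ is $\cR(a)$. Therefore $L_W\cR$ is the coefficient of $qq'$ in \eqref{runs}.

Let $z_1\neq z_2$. To first order in $q,q'$, the off-diagonal blocks of $Q^{-1}$ are $qK$ and $q'K^T$, where
\[
K=G_1EG_2=\frac1\Delta\mat{-i\eta_2\zb_{12}}{\beta-\Delta}{-\eta_1\eta_2}{i\eta_1z_{12}} .
\]
For small $q,q'$ the matrices $\Gamma_{11}$ and $\Gamma_{22}$ can be diagonalized analytically. Their eigenvalues are close to $\zb_1,\zb_2$ and to $z_1,z_2$ respectively. To first order, the diagonalizing matrices are
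\[
S_1=1+\frac{i\eta_2}\Delta J,\qquad S_2=1-\frac{i\eta_1}\Delta J,\qquad J=\mat0q{-q'}0 .
\]
Using $\beta-\Delta-u_1-u_2=-\bar\beta$, we find to the same order
\begin{equation}\label{bonds}
S_1^{-1}\Gamma_{12}S_2=\mat{-i\eta_1}{-q\bar\beta/\Delta}{q'\eta_1\eta_2/\Delta}{-i\eta_2},\qquad
S_2^{-1}\Gamma_{21}S_1=\mat{-i\eta_1}{q\eta_1\eta_2/\Delta}{-q'\bar\beta/\Delta}{-i\eta_2}.
\end{equation}
In these bases \eqref{runs} is a sum over labellings of the runs by $1$ or $2$. A labelling contributes $\Psi$, evaluated at the corresponding eigenvalues, times one entry of \eqref{bonds} for each bond between consecutive runs. Every change of label costs a factor of first order in $q,q'$.

We choose $\Psi$ so as to fix the positions of the changes. Read indices modulo $2k$. For $k\in\{4,5\}$ and any polynomial $\chi$ in four variables, put
\begin{equation}\label{Psi}
\Psi=C_0\,C_k\,\chi(\xi_1,\xi_2,\xi_{2k-1},\xi_{2k}),\qquad C_l=(\xi_{l-1}-\xi_{l+1})(\xi_l-\xi_{l+2}).
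\end{equation}
This $\Psi$ satisfies the hypothesis of Lemma~\ref{l:inv}. Constant labellings contribute exactly zero, and labellings with four or more changes do not contribute to $qq'$.

Consider a labelling with two changes. The factor $C_l$ vanishes unless there is a change on one of the three bonds joining the runs $l-1,\dots,l+2$. If there is only one such change, it must be on the middle bond. The triples of bonds for $C_0$ and $C_k$ are disjoint. So the runs $1,\dots,k$ carry one label and the runs $k+1,\dots,2k$ carry the other. In both cases $C_0C_k=\Delta^2$ at leading order.

Write $\chi$ for $\chi(\zb_1,z_1,\zb_2,z_2)$, and $\chi^\sharp$ for the same function with $z_1$ and $z_2$ exchanged. For $k=4$ both changes use the second matrix in \eqref{bonds}. For $k=5$ one change uses each matrix. The remaining bonds give $(-\eta_1\eta_2)^{k-1}$. Hence
\[
L_\Psi\cR=
\begin{cases}
(u_1u_2)^2\,\bar\beta\,(\chi+\chi^\sharp),&k=4,\\[2pt]
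(u_1u_2)^2\,(\bar\beta^2\chi+u_1u_2\,\chi^\sharp),&k=5.
\end{cases}
\]

Let $f$ be any polynomial in $z_1,\zb_1,z_2,\zb_2$. Define $L_f$ as the operator with $k=5$ and $\chi=\beta f$, minus the operator with $k=4$ and $\chi=u_1u_2f$. Since $\beta^\sharp=\bar\beta$, the terms containing $f^\sharp$ cancel, and
\begin{equation}\label{ideal}
L_f\cR=(u_1u_2)^2\,\bar\beta\,\Delta\,f .
\end{equation}

\subsection{Density of the responses}

The factor $(u_1u_2)^2\bar\beta$ has no zeros for $|z_1|,|z_2|<1$. Since polynomials are dense in $C^\infty$, the closure of the functions \eqref{ideal} contains $\Delta$ times every polynomial. Moreover
\[
\dd\big(\Delta\,z_1^i\zb_2^{\,j}z_{12}^k\zb_{12}^{\,l}\big)=-(k+1)(l+1)\,z_1^i\zb_2^{\,j}z_{12}^k\zb_{12}^{\,l},
\]
and these monomials span all polynomials. So the functions $\dd L_f\cR$ are dense in $C^\infty$.

The real part of the distribution $L_f$, applied to $\cR$, gives the Hermitian part of $L_f\cR$. Taking Hermitian parts commutes with $\dd$. Thus the functions $\dd(\operatorname{Re}L_f)\cR$ form a dense subspace of $\cE$. Since the $\ell_i$ are independent, there are $f_1,\dots,f_m$ such that the matrix
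\[
\big[\ell_i\big(\dd(\operatorname{Re}L_{f_l})\cR\big)\big]_{i,l}
\]
is invertible.

Fix $d$ large enough for all the $L_{f_l}$, and put $\nu_l=\operatorname{Re}(L_{f_l}*\varrho)$. By Lemma~\ref{l:inv}, $\nu_l$ is invisible. As the support of $\varrho$ shrinks to $0$, the function $\Delta^2\int\cR\,\nu_l$ converges to $\Delta^2(\operatorname{Re}L_{f_l})\cR$, uniformly on a fixed complex neighbourhood of $\{|z_1|,|z_2|\le r\}$. These functions are divisible by $\Delta^2$, by \eqref{joint} and \eqref{resp}. By Cauchy's formula the quotients converge as well, with all derivatives. We can therefore fix $\varrho$, supported in $\|a\|\le\epsilon_0$, such that the matrix above remains invertible with $\nu_l$ in place of $\operatorname{Re}L_{f_l}$.

Now consider the map
\[
s\longmapsto\big(\ell_i\big(\pi^{-2}\dd(h_{\epsilon,s}-h_{\epsilon,0})\big)\big)_{i\le m}.
\]
It is jointly analytic in $(\epsilon,s)$ by \eqref{joint}. By \eqref{resp} its Jacobian at $s=0$ is invertible for $\epsilon=0$, and hence for some small $\epsilon>0$. Fix this $\epsilon$. By the inverse function theorem, every sufficiently small $x$ is attained at some $s$ for which \eqref{family} is a probability measure. The block ensembles of $\mu_{\epsilon,0}$ and $\mu_{\epsilon,s}$ are the required $X$ and $X'$. \qed

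As a consequence, let $\psi$ be any Hermitian polynomial of degree at most $n$. There are two Gaussian-divisible ensembles with property (i) for which $\psi$ is the Taylor polynomial of order $n$ of $O_2'-O_2$ at the origin. To see this, use Theorem~\ref{t:free} to realize $\lambda^4\psi(\lambda z_1,\lambda z_2)$ for a small $\lambda>0$, and multiply both matrices by $\lambda$. So the expansion in Theorem~\ref{t:sing} cannot be continued by even one regular term that depends only on $G$.

\section{Summary}\label{s:sum}

In the bulk of Gaussian-divisible ensembles, the analogy with Ambj{\o}rn--Jurkiewicz--Makeenko universality proposed in \cite{NT} holds modulo real-analytic functions. The singular part of $O_2$ requires only $\rho$ and $O_1$. The regular part is not determined even by the joint law of the singular values of each $z-X$ at each $N$.

Our examples do not contradict the expression of the Bethe--Salpeter kernel through cumulants in \cite{NT}, or the formula obtained there for biunitarily invariant ensembles. They show that the kernel cannot in general be recovered from the quaternionic $R$-transform. The reason is visible in \eqref{runs}. A one-point function evaluates all runs of a word at the same point, whereas a two-point function evaluates them at two points. Additional input, such as the rank-two transform of \cite{Bou}, is therefore necessary.

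The ensembles constructed here are unitarily invariant and have smooth densities, but we have not realized them by single-trace polynomial potentials. Theorem~\ref{t:sing} takes $N\to\infty$ before the points merge, so it does not settle the conjectures of \cite{NT} at the scale $N^{-1/2}$. We also leave open whether $O_2$ can be changed while $G$ is kept exactly equal to the Ginibre one.

\appendix

\section{Mean inverse of a shifted Ginibre matrix}\label{a:mean}

For an $n\times n$ matrix $M$ put
\[
r_w(M)=M^\dagger(MM^\dagger+w^2)^{-1},\qquad v_M(w)=w\tr(MM^\dagger+w^2)^{-1}.
\]
For $\sigma>0$ let $\omega_\sigma(M)$ be the positive root of $\sigma\tr(MM^\dagger+\omega^2)^{-1}=1$, or $0$ if there is none.

The $i$-th column of an inverse matrix is $\psi/(\text{row}_i\cdot\psi)$, where $\psi$ is a unit vector annihilated by the other rows. For a Ginibre matrix $Z$ this gives
\begin{equation}\label{invmom}
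\sup_M\av{\|(M+\sqrt\sigma Z)^{-1}\|^{3/2}}\le C_\sigma n^C .
\end{equation}

\begin{lemma}\label{l:mean}
Fix $\sigma,c,C>0$. As $n\to\infty$, uniformly over $M$ with $\|M\|\le C$ and $\omega:=\omega_\sigma(M)\ge c$,
\[
\big\|\av{(M+\sqrt\sigma Z)^{-1}}-r_\omega(M)\big\|\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
By scaling and biunitary invariance, take $\sigma=1$ and $M=\diag(s_1,\dots,s_n)$ with $s_i\ge0$. Conjugation by diagonal unitaries shows that the mean inverse is diagonal. Fix $i$, let $T$ consist of the rows of $M+Z$ other than the $i$-th, and let $\psi$ be a unit vector in $\ker T$. A centred complex Gaussian $\xi$ of variance $1/n$ satisfies $\av{(x+\xi)^{-1}}=(1-e^{-n|x|^2})/x$. Hence
\begin{equation}\label{entry}
\av{(M+Z)^{-1}_{ii}}=\av{\frac{1-e^{-s_i^2\,n|\psi_i|^2}}{s_i}},
\end{equation}
which is read as $0$ if $s_i=0$.

We find the law of $\psi$ by a change of variables like the partial Schur decomposition used in \cite{MO}. Let $D$ be $\diag(s_l^2)$ with its $i$-th entry replaced by $0$. Parametrize $T$ by its kernel and its restriction to $\psi^\perp$. The Jacobian is $|\det T|_{\psi^\perp}|^2$, so the density of $\psi$ is proportional to
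\[
e^{-n\psi^\dagger D\psi}\av{|\det(B+Z')|^2}.
\]
Here $B^\dagger B$ is the compression of $D$ to $\psi^\perp$, and $Z'$ has independent Gaussian entries of variance $1/n$. Expansion in minors gives $\av{|\det(B+Z')|^2}=\int_0^\infty ne^{-nx}\det(B^\dagger B+x)\,dx$. Also $\det(B^\dagger B+x)=\det(D+x)\,\psi^\dagger(D+x)^{-1}\psi$. Therefore the variables $E_l=n|\psi_l|^2$ have, on the simplex $\sum_lE_l=n$, a density proportional to
\begin{equation}\label{simplex}
e^{-\sum_l(D_l+\omega^2)E_l}\sum_lW_lE_l,\qquad W_l=\int_0^\infty\frac{x f(x)}{D_l+x}\,dx,\qquad f(x)=e^{-nx}\prod_{l\ne i}(s_l^2+x).
\end{equation}

By the definition of $\omega$, the function $f$ increases on $[0,\omega^2/2]$ for large $n$. So at least half of its mass lies above $\omega^2/4$, and all the $W_l$ are comparable.

The law \eqref{simplex} is a mixture over $l$. In the $l$-th component we take independent exponential variables with rates $D_1+\omega^2,\dots,D_n+\omega^2$, replace the $l$-th by a sum of two independent copies, and condition the total to equal $n$. The rates lie in a fixed compact subset of $(0,\infty)$, and the means add up to $n+O(1)$.

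By the local central limit theorem for densities, the mixture weights are all of order $1/n$. In each component with $l\ne i$, conditioning multiplies the density of $E_i$ by a factor that is uniformly bounded and tends to $1$ locally uniformly. The component $l=i$ contributes $O(1)$ to $\av{E_i}$, since $E_i\le n$. Thus $E_i$ has bounded mean, and its total variation distance from the exponential law of rate $\omega^2$ tends to zero.

The integrand in \eqref{entry} is at most $\sqrt{E_i}$, so it is uniformly integrable. Its mean is therefore $s_i/(s_i^2+\omega^2)+o(1)$, uniformly in $i$ and $M$.
\end{proof}

On the set of matrices in the lemma, a small perturbation of $M$ of norm $\epsilon$ changes $\omega_\sigma(M)$, and hence $r_{\omega_\sigma(M)}(M)$, by $O(\epsilon)$. This follows by differentiating the equation for $\omega$.

\section{Removing the regularization}\label{a:limit}

We prove Proposition~\ref{p:limit}, with $t=1$. All estimates are uniform on a fixed compact set of pairs of distinct bulk points. An event is \emph{likely} if its complement has probability exponentially small in $N$. Put
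\[
Y_j=z_j-X,\qquad Y_j^\delta=Y_j+\sqrt\delta\,Z_j,\qquad h_N^\delta=\av{\tr(Y_1^\delta)^{-1}\big((Y_2^\delta)^{-1}\big)^\dagger},
\]
where $Z_1,Z_2$ are further independent Ginibre matrices. We compute the limit of $h_N^\delta$ for $\delta>0$, and then show continuity at $\delta=0$, uniformly for large $N$.

\subsection{Positive $\delta$}

For fixed $w,w_1,w_2>0$, the quantities $v_{Y_j}(w)$ and $\tr r_{w_1}(Y_1)r_{w_2}(Y_2)^\dagger$ are likely to be within any fixed distance of their limits. This follows from asymptotic freeness, Gaussian concentration and the assumption on $A_N$. By \eqref{sub1}, the limit $v_j(w)$ of $v_{Y_j}(w)$ satisfies
\begin{equation}\label{vlow}
v_j(w)\ge\eta(z_j)-w .
\end{equation}
The ratio $v_j(w)/w$ is strictly decreasing. So $\delta v_j(w)=w$ has a unique root $w_j(\delta)\in(0,\sqrt\delta\,]$, and $\omega_\delta(Y_j)$ is likely to be close to it.

Average over $Z_1$ and $Z_2$ by Lemma~\ref{l:mean}, using \eqref{invmom} on the exceptional event. We find that $h_N^\delta$ converges to the planar expression \eqref{h} at $w_j=w_j(\delta)$. Therefore
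\begin{equation}\label{posdelta}
\lim_{\delta\to0}\lim_{N\to\infty}h_N^\delta=h .
\end{equation}

\subsection{Transversality and a moment bound}

Let $T_j$ consist of the first $N-k$ rows of $Y_j$, with $k\le N/3$. The last $k$ columns of $T_1$ and $T_2$ coincide. Let $\gamma$ be the smallest singular value of this $(N-k)\times k$ block. For a unit vector $\psi=(\psi',\psi'')\in\ker T_1$, with $\psi''\in\mathbb C^k$, we have $|T_2\psi|=|z_{12}||\psi'|$ and $\gamma|\psi''|\le\|T_1\||\psi'|$. Hence
\begin{equation}\label{trans}
\operatorname{dist}(\psi,\ker T_2)\ge\frac{|z_{12}|\,\gamma}{2\|T_1\|\|T_2\|}.
\end{equation}

First take $k=1$, and let $\psi_j$ be a unit vector in $\ker T_j$. The last column of $Y_j^{-1}$ has norm $1/|S_j|$, where $S_j$ is the last row of $Y_j$ applied to $\psi_j$. Given $A_N$ and the other rows, $S_1$ is Gaussian with variance $1/N$. Given also $S_1$, the variable $S_2$ is Gaussian with variance $\operatorname{dist}(\psi_1,\ker T_2)^2/N$. So the conditional mean of $|S_1S_2|^{-3/2}$ is at most $CN^{3/2}\operatorname{dist}(\psi_1,\ker T_2)^{-3/2}$. This has polynomially bounded expectation by \eqref{trans}, since $\gamma$ is the norm of a shifted Gaussian vector.

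The same argument applies to every column. For $\delta>0$ we use \eqref{invmom} and conditional independence instead. Thus, for each fixed $\delta\ge0$ and large $N$,
\begin{equation}\label{crude}
\av{\big|\tr(Y_1^\delta)^{-1}\big((Y_2^\delta)^{-1}\big)^\dagger\big|^{3/2}}\le C_\delta N^C .
\end{equation}
By H\"older's inequality, we may restrict the average defining $h_N^\delta$ to likely events.

\subsection{Continuity at $\delta=0$}

Now take $k=\lfloor N/3\rfloor$. It is likely that $\|T_j\|,\|Z_j\|\le C$, and that $\gamma$ and the smallest singular values of the $T_j$ are at least $c$. The lower bounds follow from a net argument. For a shifted Gaussian $n_1\times n_2$ matrix, a fixed unit vector has image of norm $O(\epsilon)$ with probability at most $(C\epsilon)^{2n_1}$, while an $\epsilon$-net has at most $(3/\epsilon)^{2n_2}$ points. In our cases $n_1\ge1.4\,n_2$ and $n_2$ is of order $N$.

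Condition on $A_N,T_1,T_2,Z_1,Z_2$ in this event, and let $\delta\ge0$ be small. Let $T_j^\delta$ be the first $N-k$ rows of $Y_j^\delta$, and let $V_j$ be an isometry from $\mathbb C^k$ onto its kernel. By \eqref{trans}, the matrix $(V_1,V_2)$ has a bounded Moore--Penrose inverse $F=\binom{F_1}{F_2}$, with $F_iV_j=\delta_{ij}$. Put
\[
I_j=(1-V_jF_j)(T_j^\delta)^+ ,
\]
which is a right inverse of $T_j^\delta$ with $F_jI_j=0$. For a suitable choice of the $V_j$, all these matrices are bounded and lie within $O(\sqrt\delta)$ of their values at $\delta=0$.

The last $k$ rows of $Y_j^\delta$ are $B_j=m_j+\Xi$. Here $m_j$ is bounded and fixed by the conditioning, and $\Xi$ is a common $k\times N$ Gaussian matrix with entries of variance $1/N$. Direct multiplication shows that
\begin{equation}\label{schur}
(Y_j^\delta)^{-1}=(I_j,\,0)+V_jS_j^{-1}(-B_jI_j,\,1),\qquad S_j=B_jV_j .
\end{equation}

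Transversality lets us extract independent noise for $S_1$ and $S_2$ from $\Xi$. Choose a constant $\sigma>0$ with $2\sigma(N/k)\|F\|^2\le1/2$. Comparing covariances, we may write
\[
\Xi=\Xi_0\big(1-2\sigma\tfrac NkF^\dagger F\big)^{1/2}+\sqrt\sigma\sum_{j=1}^2(\xi_j+\xi_j')F_j .
\]
Here $\Xi_0$ has the law of $\Xi$, the $\xi_j,\xi_j'$ are $k\times k$ Ginibre matrices, and all are independent. We use the same $\Xi_0,\xi_j,\xi_j'$ for every $\delta$. Then $S_j=M_j+\sqrt\sigma\,\xi_j'$, where $M_j$ does not involve $\xi_1'$ or $\xi_2'$.

The factor $B_1I_1$ does not contain $\xi_1,\xi_1'$ and is affine in $\xi_2+\xi_2'$. The analogous statement holds for $B_2I_2$. In these two factors only, replace $\xi_l+\xi_l'$ by $2\xi_l$. This does not change the mean of the trace. Indeed, the differences $\xi_l-\xi_l'$ are centred and independent of each other and of the sums, and the trace is real-affine in each of them separately.

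After this replacement $\xi_j'$ occurs only in $S_j$. Averaging over it replaces $S_j^{-1}$ by the mean inverse of Appendix~\ref{a:mean}. We show below that
\begin{equation}\label{claim}
\omega_\sigma(M_j)\ge c\quad\text{is likely at }\delta=0 .
\end{equation}
Suppose that this event holds and that $\Xi_0,\xi_1,\xi_2$ have bounded norms. By Lemma~\ref{l:mean} and the remark after it, every factor in the averaged form of \eqref{schur} is bounded and lies within $O(\sqrt\delta)+o(1)$ of its value at $\delta=0$. The complementary event is negligible by \eqref{invmom} and Gaussian moment bounds. Hence
\[
\limsup_{N\to\infty}|h_N^\delta-h_N|\le C\sqrt\delta .
\]
Together with \eqref{posdelta}, this proves the proposition.

It remains to prove \eqref{claim}. Set $\delta=0$ and drop the index $j$. On the likely event $\|B\|\le C$, formula \eqref{schur} bounds the decreasingly ordered singular values:
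\[
s_i(Y^{-1})\le C\big(1+s_i(S^{-1})\big)\quad(i\le k),\qquad s_i(Y^{-1})\le C\quad(i>k).
\]
Now $v_Y(w)$ is the average of $wx^2/(1+w^2x^2)$ over the singular values $x$ of $Y^{-1}$. Therefore $v_Y(w)\le C'(w+v_S(w))$. By \eqref{vlow}, there is $c_0>0$ such that $v_S(w)\ge2c_0$ is likely for each fixed small $w$.

Apply \eqref{sub1} to $S=M+\sqrt\sigma\,\xi'$, conditionally on $M$. With probability tending to one, $v_S(w)$ is within $c_0$ of the solution $\hat v$ of
\[
\hat v=v_M(\hat\eta),\qquad \hat\eta=w+\sigma\hat v .
\]
This holds uniformly over bounded $M$, as one sees by passing to subsequences along which $M$ converges in $*$-moments. So the probability that $M$ is bounded and $\hat v<c_0$ is at most twice the probability that $v_S(w)<2c_0$. Thus $\hat v\ge c_0$ is likely.

In that case $\hat\eta\ge\sigma c_0$, and
\[
\sigma\tr(MM^\dagger+\hat\eta^2)^{-1}=1-w/\hat\eta .
\]
Since $M$ is bounded, replacing $\hat\eta$ by $\hat\eta/2$ multiplies the left side by at least $1+c_1$, where $c_1>0$ does not depend on $w$. For $w$ small enough the result exceeds $1$. Hence $\omega_\sigma(M)\ge\sigma c_0/2$, which is \eqref{claim}. \qed

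\begin{thebibliography}{99}
\bibitem{CM} J.~T. Chalker and B. Mehlig, Eigenvector statistics in non-Hermitian random matrix ensembles, Phys. Rev. Lett. 81 (1998) 3367.
\bibitem{BD} P. Bourgade and G. Dubach, The distribution of overlaps between eigenvectors of Ginibre matrices, arXiv:1801.01219.
\bibitem{ATTZ} G. Akemann, R. Tribe, A. Tsareas and O. Zaboronski, On the determinantal structure of conditional overlaps for the complex Ginibre ensemble, arXiv:1903.09016.
\bibitem{CEX} G. Cipolloni, L. Erd\H{o}s and Y. Xu, Optimal decay of eigenvector overlap for non-Hermitian random matrices, arXiv:2411.16572.
\bibitem{Osman} M. Osman, Universality for diagonal eigenvector overlaps of non-Hermitian random matrices, arXiv:2409.16144.
\bibitem{CXR} Z. Chen, Z. Xiao and S. Ryu, Universal eigenvector statistics of non-Hermitian random matrices, arXiv:2609.22079.
\bibitem{JNNPZ} R.~A. Janik, W. N\"orenberg, M.~A. Nowak, G. Papp and I. Zahed, Correlations of eigenvectors for non-Hermitian random-matrix models, Phys. Rev. E 60 (1999) 2699.
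\bibitem{NT} M.~A. Nowak and W. Tarnowski, Probing non-orthogonality of eigenvectors in non-Hermitian matrix models: diagrammatic approach, arXiv:1801.02526.
\bibitem{AJM} J. Ambj{\o}rn, J. Jurkiewicz and Yu.~M. Makeenko, Multiloop correlators for two-dimensional quantum gravity, Phys. Lett. B 251 (1990) 517.
\bibitem{Bou} P. Bousseyroux, A rank-two spherical transform for eigenvector and singular-vector overlaps, arXiv:2609.22334.
\bibitem{GT} A. Greenbaum and L.~N. Trefethen, Do the pseudospectra of a matrix determine its behavior?, technical report, Cornell University (1993).
\bibitem{FBR} M. Fortier Bourque and T. Ransford, Super-identical pseudospectra, J. London Math. Soc. 79 (2009) 511.
\bibitem{Calabi} E. Calabi, Isometric imbedding of complex manifolds, Ann. of Math. 58 (1953) 1.
\bibitem{MS} J.~A. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}, Springer (2017).
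\bibitem{BMS} S.~T. Belinschi, T. Mai and R. Speicher, Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem, arXiv:1303.3196.
\bibitem{John} F. John, The ultrahyperbolic differential equation with four independent variables, Duke Math. J. 4 (1938) 300.
\bibitem{MO} A. Maltsev and M. Osman, Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries, arXiv:2310.11429.
\end{thebibliography}
\end{document}
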